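\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}

\title{Forbidden Submatrices Characterize Universal Connectedness of Integer Linear Systems Only for One-Variable Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An integer linear system asks for a vector $x \in \{0,1,\dots,d\}^n$ with $Ax \ge b$.
Its solution graph joins two solutions when they differ in one variable.
Shigenobu and Kamiyama showed that if this graph is connected for every $b$, then $A$ avoids certain sign patterns.
We ask how far this approach extends when one step may change up to $k$ variables.
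Let $\kappa(A)$ be the least $k$ for which such steps connect the solutions for every $b$.
First, we prove that every rational matrix can be extended, by appending columns, to a matrix with $\kappa \le 3$.
Hence no sign pattern can be forbidden when $k \ge 3$.
The bound $3$ in this extension theorem is optimal.
Next, we prove that, for all fixed $d \ge 1$ and $0<\varepsilon<1$, it is NP-hard to distinguish $\kappa(A) \le 2$ from $\kappa(A) \ge n - n^{\varepsilon}$, even for $\{0,\pm1\}$-matrices with at most three non-zero entries in each row.
In contrast, $\kappa(A)=1$ can be decided in polynomial time.
Finally, we give a $5\times 4$ matrix with $\kappa \le 2$ that loses this property when a column is deleted.
Consequently, for every $d\ge 1$, the condition $\kappa(A) \le k$ has a characterization by forbidden submatrices if and only if $k=1$.
\end{abstract}

\section{Introduction}

An integer linear system is specified by a real $m \times n$ matrix $A$, a real vector $b$, and a positive integer $d$.
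Its feasible solutions are the vectors $x \in \{0,1,\dots,d\}^n$ that satisfy $Ax \ge b$.
They are the vertices of the solution graph, whose edges are the steps that change a single variable.
The matrix $A$ is called universally connected if this graph is connected whatever $b$ is.
When it is not, a natural remedy is to allow larger steps.
For example, the solutions of $x_1+\dots+x_n=c$ have no one-variable steps between them, but two-variable steps connect them.
We write $\kappa(A)$ for the least $k$ such that steps changing at most $k$ variables connect the feasible solutions for every $b$.

Earlier work on universal connectedness concerns the condition $\kappa(A)=1$.
Kimura and Suzuki~\cite{KS21} showed that an elimination ordering of $A$ is sufficient for it.
Shigenobu and Kamiyama~\cite{SK23} found a $4\times 3$ matrix showing that such an ordering is not necessary.
In a second paper~\cite{SK25}, they introduced a family of sign patterns, called forbidden patterns, and proved that a universally connected matrix contains none of them.
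They proved the converse for $m \le 3$, for $n \le 2$, and for $(m,n)=(4,3)$, and they asked whether it always holds.
It does, by a short argument that we include as a baseline (Proposition~\ref{prop:one}).
This is a bounded-variable counterpart of work of Fischer and Shapiro~\cite{FS96}, where an equivalent sign condition governs when a lattice basis generates the lattice ideal.
Thus, for one-variable steps, there is a characterization by forbidden submatrices, and it can be tested in polynomial time.

Our goal is to show that these features do not survive an increase of the step size.
First, we prove that every rational matrix is a submatrix of a matrix with $\kappa \le 3$.
Therefore, for steps of three or more variables, the necessary condition of~\cite{SK25} has no analogue: no sign pattern can be excluded.
Next, we prove that deciding $\kappa(A) \le k$ is coNP-hard for all fixed $k \ge 2$ and $d\ge 1$.
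In fact, it is NP-hard to tell whether two variables per step always suffice or some right-hand side forces almost all variables to change at once.
Finally, we examine the boundary case $k=2$.
Here some submatrices are still forbidden, but no list of forbidden submatrices gives a characterization, even if the list is infinite and takes the values of the entries into account.

The key to the first result is to close the set of column directions under Gaussian elimination, much as a graph is completed to a chordal graph.
A large step is then split along auxiliary variables.
The key to the second result is a two-variable gadget that can transmit either of two inequalities, but not both.
The gadget also creates unwanted dependencies between variables, and we arrange that these never lie on a cycle.

Connectedness of solution graphs is a basic topic in combinatorial reconfiguration~\cite{GKMP09,IDHPSUU11}.
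The hardness results of~\cite{GKMP09,IDHPSUU11,KS21} concern one given instance.
They do not apply to $\kappa(A)$, for which a reduction must control all right-hand sides at the same time.
Sets of moves that work for all right-hand sides of a system of equations are studied under the name of Markov bases~\cite{DS98}.
The closest work in that area is that of Hara and Takemura~\cite{HT09}, who give sufficient conditions for a set of moves to connect zero-one tables.
We use an idea that appears there: a move blocked at one of two solutions may be applicable, in reverse, at the other.
We also use Graver bases~\cite{G75} and the standard reduction from satisfiability to paths with forbidden pairs~\cite{GMO76}.

\section{Preliminaries}

For a positive integer $n$, we write $[n] := \{1,\dots,n\}$.
The unit vector with a one in coordinate $j$ is denoted by $\chi_j$.
Unless stated otherwise, $d$ is an arbitrary fixed positive integer, and $D := \{0,1,\dots,d\}$.
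For $A = (a_{ij}) \in \mathbb{R}^{[m]\times[n]}$ and $b \in \mathbb{R}^{[m]}$, let $R(A,b) := \{x \in D^{[n]} : Ax \ge b\}$.
We say that row $i$ is \emph{switched off} if $b_i = -d\sum_j |a_{ij}|$, so that it imposes no constraint.
The number of coordinates in which $x$ and $y$ differ is denoted by $\dist(x,y)$.

\begin{definition}[Step size]
For a positive integer $k$, let $G_k(A,b)$ be the graph on $R(A,b)$ in which distinct vectors $x,y$ are adjacent when $\dist(x,y) \le k$.
The step size $\kappa(A)$ is the least positive integer $k$ such that $G_k(A,b)$ is connected for all $b \in \mathbb{R}^{[m]}$.
A graph without vertices is regarded as connected.
\end{definition}

Thus, $A$ is universally connected exactly when $\kappa(A)=1$.
The step size is unchanged by permuting columns and by appending zero columns.
It is also unchanged by negating a column, as the substitution $x_j \mapsto d-x_j$ shows.

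\begin{definition}[Forbidden pattern~\cite{SK25}]
A forbidden pattern of size $\lambda \ge 2$ in $A$ consists of distinct rows $i_1,\dots,i_\lambda$ and distinct columns $j_1,\dots,j_\lambda$ with the following property, where $i_{\lambda+1} := i_1$.
Within these rows, each column $j_\ell$ is non-zero exactly in the rows $i_\ell$ and $i_{\ell+1}$, and these two entries have opposite signs.
\end{definition}

\begin{example}\label{ex:cycle}
Let $n\ge 2$, and let the rows of $A$ be the linear forms $x_1-x_2,\ x_2-x_3,\ \dots,\ x_n-x_1$.
The whole matrix is a forbidden pattern.
Since $R(A,0)$ consists of the constant vectors, we have $\kappa(A)=n$.
\end{example}

Next, we introduce our tool for constructing paths.

\begin{definition}[Dependency digraph]
A conformal decomposition of an integer vector $z$ is an expression $z = g^1+\dots+g^r$, where the pieces $g^s$ are non-zero integer vectors and $g^s_j$ lies between $0$ and $z_j$ for all $s$ and $j$.
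Its dependency digraph with respect to $A$ has the pieces as vertices.
There is an arc from $g^s$ to $g^t$ if $(Ag^s)_i > 0 > (Ag^t)_i$ for some row $i$.
\end{definition}

\begin{lemma}\label{lem:order}
Let $p,q \in R(A,b)$.
Suppose that a conformal decomposition of $q-p$ has an acyclic dependency digraph.
Then its pieces can be numbered $g^1,\dots,g^r$ so that $p+g^1+\dots+g^s \in R(A,b)$ for all $s \in [r]$.
\end{lemma}
\begin{proof}
Number the pieces in a topological order.
By conformality, each partial sum lies coordinatewise between $p$ and $q$, and hence in $D^{[n]}$.
For each row $i$, all positive terms of the sequence $(Ag^1)_i,\dots,(Ag^r)_i$ precede all negative terms.
Thus, the value of row $i$ never falls below $\min\{(Ap)_i,(Aq)_i\} \ge b_i$.
\end{proof}

This lemma settles the case of one-variable steps.

\begin{proposition}\label{prop:one}
We have $\kappa(A)=1$ if and only if $A$ has no forbidden pattern.
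For rational $A$, this can be decided in polynomial time.
\end{proposition}
\begin{proof}
The ``only if'' part is \cite[Theorem~1]{SK25}.
For the converse, decompose an integer vector $z$ into the pieces $z_j\chi_j$ with $z_j \neq 0$.
By Lemma~\ref{lem:order}, it suffices to show that a directed cycle in the dependency digraph yields a forbidden pattern.
Take a shortest directed cycle $g^1,\dots,g^\lambda$, with indices modulo $\lambda$.
Let $j_\ell$ be the column of $g^\ell$, and let $i_\ell$ be a row that produces the arc from $g^{\ell-1}$ to $g^\ell$.
Row $i_\ell$ vanishes on every other piece $g^t$ of the cycle.
Otherwise, there would be an arc from $g^t$ to $g^\ell$ or from $g^{\ell-1}$ to $g^t$, and hence a shorter cycle.
In particular, $g^\ell$ is the only piece of the cycle that is negative in row $i_\ell$, so these rows are distinct.
Together with $j_1,\dots,j_\lambda$, they form a forbidden pattern.

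Call a column mixed if it has entries of both signs.
A forbidden pattern is a square submatrix all of whose columns are mixed.
Conversely, given such a submatrix, choose for each column an edge between a row where it is positive and a row where it is negative.
The resulting multigraph has as many edges as vertices, so it has a cycle.
Signing the columns along this cycle gives a vector $z \in \{0,\pm1\}^{[n]}$ whose dependency digraph has a directed cycle.
Hence $A$ has a forbidden pattern.

Fischer, Morris, and Shapiro~\cite{FMS98} give a polynomial-time algorithm that decides whether a matrix with only mixed columns has a square submatrix with only mixed columns (they state it for the transpose).
We apply it after deleting the columns of $A$ that are not mixed.
\end{proof}

We say that $A$ \emph{has variable bounds} if $\chi_j$ and $-\chi_j$ are rows of $A$ for all $j \in [n]$.
Our main results are the following three theorems.

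\begin{theorem}\label{thm:extend}
For every rational matrix $A$, there is a rational matrix $A'$, obtained from $A$ by appending columns, such that $\kappa(A') \le 3$ for every $d \ge 1$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $d \ge 1$, $k \ge 2$, and $0<\varepsilon<1$.
\begin{enumerate}[{\rm (i)}]
\item It is NP-hard to distinguish $\kappa(A) \ge n-n^{\varepsilon}$ from $\kappa(A) \le 2$, where $n$ is the number of columns of $A$.
\item Deciding whether $\kappa(A) \le k$ is coNP-hard. For rational matrices with variable bounds, it is coNP-complete.
\end{enumerate}
Both hardness statements hold for $\{0,\pm1\}$-matrices with at most three non-zero entries in each row.
\end{theorem}

\begin{theorem}\label{thm:two}
The following statements hold for every $d \ge 1$.
\begin{enumerate}[{\rm (i)}]
\item If a real matrix $A$ has a forbidden pattern of size at least $3$ whose non-zero entries are $\pm1$, then $\kappa(A) \ge 3$.
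\item There is a $5 \times 4$ $\{0,\pm1\}$-matrix of step size at most $2$ whose first three columns form a matrix of step size $3$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:two}(i), the bound $3$ in Theorem~\ref{thm:extend} cannot be lowered.

\begin{corollary}
For every $d \ge 1$, the class of matrices with $\kappa(A) \le k$ can be characterized by forbidden submatrices if and only if $k=1$.
\end{corollary}
\begin{proof}
The case $k=1$ is Proposition~\ref{prop:one}.
A class characterized by forbidden submatrices is closed under taking submatrices.
For $k=2$, this fails by Theorem~\ref{thm:two}(ii).
For $k \ge 3$, it fails by Theorem~\ref{thm:extend} applied to Example~\ref{ex:cycle} with $n=k+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:extend}}

Let $A \in \mathbb{Q}^{[m]\times[n]}$.
We may assume that $A$ has no zero column.
The \emph{level} $\lev(v)$ of a non-zero vector $v \in \mathbb{Q}^{[m]}$ is the largest $i$ with $v_i \neq 0$.
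First, we choose the directions of the columns of $A'$.

\begin{lemma}\label{lem:closure}
There are positive rational numbers $\delta_1,\dots,\delta_m$ and a finite set $U \subseteq \mathbb{Q}^{[m]} \setminus \{0\}$ with the following properties.
\begin{enumerate}[{\rm (a)}]
\item Every $u \in U$ satisfies $u_i \in \delta_i\mathbb{Z}$ for all $i \in [m]$, and $u_i = \delta_i$ for $i = \lev(u)$.
\item We have $\delta_i\chi_i \in U$ for all $i \in [m]$.
\item Every column of $A$ is an integer multiple of a member of $U$.
\item If distinct $u,u' \in U$ have the same level, then $u-u'$ is an integer multiple of a member of $U$ of lower level.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially, let $U$ be empty, and let $W$ consist of the columns of $A$ and $\chi_1,\dots,\chi_m$.
For $i=m,m-1,\dots,1$, do the following.
Choose a rational number $\delta_i>0$ such that the $i$th entries of all vectors currently in $U \cup W$ belong to $\delta_i\mathbb{Z}$.
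For every $w \in W$ of level $i$, add $(\delta_i/w_i)w$ to $U$.
Then add to $W$ all differences of two distinct members of $U$ of level $i$.
These differences have level less than $i$, so they are treated in later rounds.

A member of $U$ of level $i$ is created before $\delta_{i-1},\dots,\delta_1$ are chosen, which gives (a).
The vectors $\chi_i$ give (b).
Every $w \in W$ of level $i$ is a member of $U$ multiplied by the integer $w_i/\delta_i$, which gives (c) and (d).
\end{proof}

Fix an integer $M \ge 2$ that bounds the absolute values of the multipliers in (c) and (d).
For a positive integer $L$ and a vector $b \in \mathbb{R}^{[m]}$, define
\[
Y(L,b) := \Bigl\{ y \in \{0,1,\dots,L\}^{U} : \sum_{u \in U} y_u u \ge b \Bigr\}.
\]
We call two members of $Y(L,b)$ \emph{close} if they differ in at most three coordinates, and by at most $M$ in each of them.

\begin{lemma}\label{lem:aggregate}
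There is a positive integer $L_0$ such that, for all $L \ge L_0$ and all $b \in \mathbb{R}^{[m]}$, any two members of $Y(L,b)$ are joined by a sequence in $Y(L,b)$ whose consecutive members are close.
\end{lemma}

The next lemma represents one variable with the large domain $\{0,\dots,L\}$ by several variables with the domain $D$.

\begin{lemma}\label{lem:line}
Let $c_1,\dots,c_r \in [M]$ be weights among which every member of $[M]$ occurs.
Suppose that the number $K$ of weights equal to $1$ is at least the sum of the other weights.
Define $L := d\sum_j c_j$ and $F(y) := \{x \in D^{[r]} : \sum_j c_jx_j = y\}$.
\begin{enumerate}[{\rm (i)}]
\item For every integer $y$ with $0 \le y \le L$, the set $F(y)$ is non-empty and is connected by steps that change at most three coordinates.
\item For all integers $y,y'$ with $0 \le y<y' \le L$ and $y'-y \le M$, there are $x \in F(y)$ and $x' \in F(y')$ with $\dist(x,x')=1$.
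\end{enumerate}
\end{lemma}

We prove these lemmas in Sections~\ref{sec:aggregate} and~\ref{sec:line}.
We now deduce the theorem from them.
Let $c_1,\dots,c_r$ consist of $n$ copies of each of $2,\dots,M$ and $K := \max\{L_0,nM^2\}$ copies of $1$.
For every $d \ge 1$, these weights satisfy the assumptions of Lemma~\ref{lem:line}, and $L := d\sum_j c_j \ge L_0$.
Let $B$ be the matrix with one column $c_ju$ for each pair $(u,j) \in U \times [r]$.
It does not depend on $d$.
By (c), every column of $A$ occurs in $B$ at least $n$ times, up to sign.
Hence, by negating and permuting columns of $B$, we obtain a matrix $A'$ whose first $n$ columns form $A$.
It remains to prove that $\kappa(B) \le 3$.

For every $b$, the definition of $B$ gives
\[
R(B,b) = \bigcup_{y \in Y(L,b)} \ \prod_{u \in U} F(y_u).
\]
By Lemma~\ref{lem:line}(i), each of these products is non-empty and induces a connected subgraph of $G_3(B,b)$.
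Suppose that $y,y' \in Y(L,b)$ are distinct and close.
For each $u$ with $y_u \neq y'_u$, Lemma~\ref{lem:line}(ii) gives members of $F(y_u)$ and $F(y'_u)$ at distance one.
For every other $u$, choose the same member on both sides.
This gives an edge of $G_3(B,b)$ between the products for $y$ and $y'$.
By Lemma~\ref{lem:aggregate}, $G_3(B,b)$ is connected.
This proves Theorem~\ref{thm:extend}.

\subsection{Proof of Lemma~\ref{lem:aggregate}}\label{sec:aggregate}

By (a), rounding each $b_i$ up to a multiple of $\delta_i$ does not change $Y(L,b)$.
Hence we assume that $b_i \in \delta_i\mathbb{Z}$.
We introduce slack variables.
Let $\Lambda$ be the disjoint union of $U$ and $[m]$.
Define $v^u := u$ for $u \in U$ and $v^i := \delta_i\chi_i$ for $i \in [m]$.
By (b), we have $v^\alpha \in U$ for all $\alpha \in \Lambda$.
Deleting the coordinates in $[m]$ is a bijection from
\[
\widehat{Y} := \Bigl\{ y \in \mathbb{Z}^{\Lambda} : \sum_{\alpha \in \Lambda} y_\alpha v^\alpha = b,\quad 0 \le y_u \le L \ \ (u \in U),\quad y_i \le 0 \ \ (i \in [m]) \Bigr\}
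\]
onto $Y(L,b)$.
Define
\[
Z := \Bigl\{ z \in \mathbb{Z}^{\Lambda} : \sum_{\alpha \in \Lambda} z_\alpha v^\alpha = 0 \Bigr\},
\qquad
\Phi(z) := \sum_{\alpha \in \Lambda} M^{\lev(v^\alpha)}|z_\alpha|.
\]
The lattice $Z$ has a finite subset, its Graver basis~\cite{G75}, such that every member of $Z$ has a conformal decomposition into members of this subset.
Let $\Gamma$ be the maximum of $\Phi$ on the Graver basis, and define $L_0 := \Gamma+2M$.
This number does not depend on $b$, $L$, or $d$.

Let $L \ge L_0$ and $p,q \in \widehat{Y}$.
Decompose $q-p$ conformally into members of the Graver basis, and add them to $p$ one at a time.
Each resulting vector satisfies the equations and lies coordinatewise between $p$ and $q$, so it belongs to $\widehat{Y}$.
Thus, it suffices to join $p$ and $q$ when $z := q-p$ satisfies $\Phi(z) \le \Gamma$.
We use induction on $\Phi(z)$.

Assume that $z \neq 0$, and let $i$ be the largest level of a vector $v^\alpha$ with $z_\alpha \neq 0$.
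By (a), the $i$th equation defining $Z$ says that the entries $z_\alpha$ with $\lev(v^\alpha)=i$ sum to zero.
Hence there are $\alpha,\beta \in \Lambda$ with $\lev(v^\alpha)=\lev(v^\beta)=i$ and $z_\alpha>0>z_\beta$.
If $v^\alpha=v^\beta$, then define $\tau := \chi_\alpha-\chi_\beta$.
Otherwise, (d) gives $v^\alpha-v^\beta=Nu$, where $u \in U$, $\lev(u)<i$, and $N$ is an integer with $|N| \le M$.
In this case, define $\tau := \chi_\alpha-\chi_\beta-N\chi_u$.
In both cases, $\tau \in Z$ and
\[
\Phi(z-\tau) \le \Phi(z)-2M^i+M\cdot M^{i-1} < \Phi(z).
\]

We claim that $p+\tau$ or $q-\tau$ belongs to $\widehat{Y}$.
In the coordinates $\alpha$ and $\beta$, both vectors lie between $p$ and $q$.
So the claim can fail only if $v^\alpha \neq v^\beta$ and both $p_u-N$ and $q_u+N$ lie outside $[0,L]$.
Then one of $p_u,q_u$ is less than $M$, and the other is greater than $L-M$.
This gives $\Phi(z) \ge |z_u| > L-2M \ge \Gamma$, a contradiction.

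After the slack coordinates are deleted, adding or subtracting $\tau$ is a step between close vectors.
Applying the induction hypothesis to $(p+\tau,q)$ or $(p,q-\tau)$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:line}}\label{sec:line}

By assumption, $L \le 2dK$.
Replacing every $x_j$ by $d-x_j$ maps $F(y)$ onto $F(L-y)$ and preserves distances.
We call $j$ a \emph{unit coordinate} if $c_j=1$, and we call a vector \emph{light} if it vanishes on all other coordinates.

First, we prove (i).
By the above symmetry, we may assume that $y \le dK$.
Then $F(y)$ contains a light vector.
Any two light vectors of $F(y)$ are joined by steps that transfer one unit from a coordinate that is too large to a coordinate that is too small.

Suppose that $x \in F(y)$ is not light.
Then its unit coordinates sum to at most $dK-2$.
Among the coordinates $j$ with $c_j \ge 2$ and $x_j>0$, choose one of least weight, and decrease $x_j$ by one.
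If $c_j=2$, then increase the unit coordinates by a total of two.
If $c_j \ge 3$, then add one to a unit coordinate whose value is less than $d$, and add one to a coordinate of weight $c_j-1$.
The latter coordinate was zero by the choice of $j$.
In both cases, we remain in $F(y)$, we change at most three coordinates, and the sum of the unit coordinates increases.
Repeating this, we reach a light vector.

Next, we prove (ii).
Since $y+(L-y')<2dK$, we may assume that $y<dK$, after replacing $(y,y')$ by $(L-y',L-y)$ if necessary.
A light vector $x \in F(y)$ then has a coordinate of weight $y'-y$ whose value is less than $d$.
Adding one to this coordinate gives $x'$.

\section{Proof of Theorem~\ref{thm:hard}}

Let $H=(V,E)$ be a digraph without loops, where parallel arcs are allowed.
Suppose that some of its arcs are grouped into disjoint ordered pairs.
A directed cycle is \emph{admissible} if it contains at most one arc of each pair.

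We define a matrix $A_H$ by listing its rows as linear forms.
There is a variable $x_v$ for each vertex $v$, and each pair of arcs has two variables $u,w$ of its own.
An unpaired arc $(s,t)$ gives the row $x_s-x_t$.
A pair with first arc $e=(s,t)$ and second arc $f=(s',t')$ gives the five rows
\begin{equation}\label{eq:gadget}
x_s-u+w, \qquad u-x_t, \qquad x_{s'}+w, \qquad u-w, \qquad -u-x_{t'}.
\end{equation}
Finally, we add the rows $\pm\chi_j$ for all columns $j$.
Thus, $A_H$ is a $\{0,\pm1\}$-matrix with variable bounds and at most three non-zero entries in each row.

\begin{lemma}\label{lem:yes}
If $H$ has an admissible cycle $C$ with $\ell$ vertices, then $\kappa(A_H) \ge \ell$.
\end{lemma}
\begin{proof}
We choose $b$ as follows.
For each unpaired arc $(s,t)$ of $C$, we impose $x_s-x_t \ge 0$.
If the first arc $(s,t)$ of a pair lies on $C$, then we impose
\[
x_s-u+w \ge 0, \qquad u-x_t \ge 0, \qquad -w \ge 0.
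\]
These imply $x_s \ge u \ge x_t$.
If the second arc $(s',t')$ of a pair lies on $C$, then we impose
\[
x_{s'}+w \ge d, \qquad u-w \ge 0, \qquad -u-x_{t'} \ge -d.
\]
These imply $x_{s'} \ge d-w \ge d-u \ge x_{t'}$.
All other rows are switched off.

In every feasible solution, the variables $x_v$ on $C$ have a common value $c$.
Since $C$ is admissible, every $c \in D$ occurs: take $(u,w)=(c,0)$ for a pair whose first arc lies on $C$, and $(u,w)=(d-c,d-c)$ for a pair whose second arc lies on $C$.
A step that changes $c$ changes at least $\ell$ variables.
\end{proof}

\begin{lemma}\label{lem:no}
If $H$ has no admissible cycle, then $\kappa(A_H) \le 2$.
\end{lemma}
\begin{proof}
Take any $b$ and any $p,q \in R(A_H,b)$, and let $z := q-p$.
We construct a conformal decomposition of $z$.
For each vertex $v$ whose variable changes, this change is one piece.
We call it a \emph{vertex piece}, and we denote it by $v^+$ or $v^-$ according to its sign.
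For each pair of arcs, write the change $(z_u,z_w)$ of its two variables as a non-negative integer combination of two cyclically consecutive vectors of the list
\[
(1,0),\quad (1,1),\quad (0,1),\quad (-1,0),\quad (-1,-1),\quad (0,-1).
\]
The non-zero terms of this combination are the \emph{gadget pieces} of the pair.

None of the forms $u$, $w$, $u-w$ takes opposite signs on two consecutive vectors of the list.
Hence the decomposition is conformal, and there is no arc between two gadget pieces of the same pair.
There is also no arc between gadget pieces of different pairs, since they share no row.
Every piece changes at most two variables.
By Lemma~\ref{lem:order}, it suffices to prove that the dependency digraph is acyclic.

An unpaired arc $(s,t)$ can produce only the arcs $s^+ \to t^+$ and $t^- \to s^-$.
For a pair consisting of $e=(s,t)$ and $f=(s',t')$, the following table lists all possible neighbors of a gadget piece.
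\[
\begin{array}{c|c|l|l}
\text{direction} & \text{signs in the rows \eqref{eq:gadget}} & \text{in-neighbors} & \text{out-neighbors} \\ \hline
(1,0)   & (-,+,0,+,-) & s^+,\ (t')^- & t^+ \\
(1,1)   & (0,+,+,0,-) & (t')^-       & t^+,\ (s')^- \\
(0,1)   & (+,0,+,-,0) & \text{none}  & s^-,\ (s')^- \\
(-1,0)  & (+,-,0,-,+) & t^-          & s^-,\ (t')^+ \\
(-1,-1) & (0,-,-,0,+) & t^-,\ (s')^+ & (t')^+ \\
(0,-1)  & (-,0,-,+,0) & s^+,\ (s')^+ & \text{none}
\end{array}
\]

Assume that the dependency digraph has a directed cycle.
No two gadget pieces are consecutive on it.
By the above description, the next vertex piece after a positive vertex piece is again positive.
Therefore, all vertex pieces on the cycle have the same sign.

First, suppose that they are positive.
Each passage from one vertex piece to the next follows an unpaired arc, or follows $e$ through a piece of direction $(1,0)$, or follows $f$ through a piece of direction $(-1,-1)$.
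The second possibility requires $z_u>0$, and the third requires $z_u<0$.
Hence we obtain a closed directed walk in $H$ that uses at most one arc of each pair.

Next, suppose that they are negative.
Each passage follows an arc of $H$ backwards.
This arc is unpaired, or it is $e$ and the gadget piece has direction $(-1,0)$, or it is $f$ and the gadget piece has direction $(1,1)$.
The last two possibilities again require opposite signs of $z_u$.
Reversing the cycle, we obtain a closed directed walk in $H$ that uses at most one arc of each pair.

In both cases, the walk contains an admissible cycle, which is a contradiction.
\end{proof}

We now reduce from 3-SAT, following the usual construction for paths with forbidden pairs~\cite{GMO76}.
Let $\varphi$ be a formula with $\nu$ variables and $\mu$ clauses.
We start with vertices $v_0,\dots,v_{\nu+\mu}$ and add the following paths and arcs.
All inner vertices of the paths are new.
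\begin{itemize}
\item For the $i$th variable, add two directed paths from $v_{i-1}$ to $v_i$, one for each truth value.
The path for a truth value has one unpaired arc, and one further arc for each occurrence of a literal that this value makes false.
\item For the $j$th clause, add one arc from $v_{\nu+j-1}$ to $v_{\nu+j}$ for each of its literals.
\item Add a return path from $v_{\nu+\mu}$ to $v_0$ that consists of unpaired arcs and has $T$ inner vertices.
\end{itemize}
Each occurrence of a literal has one arc in a variable path and one clause arc.
These two arcs, in this order, form a pair.

Every directed cycle of the resulting digraph $H$ consists of the return path, one path for each variable, and one arc for each clause.
It is admissible exactly when the chosen truth values make all chosen literals true.
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, we have $\kappa(A_H) \ge T$ if $\varphi$ is satisfiable, and $\kappa(A_H) \le 2$ otherwise.

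The matrix $A_H$ has $n=n_0+T$ columns, where $n_0$ is independent of $T$ and linear in the size of $\varphi$.
For $T := n_0^{\lceil 1/\varepsilon\rceil}$, the construction takes polynomial time, and $T = n-n_0 \ge n-n^{\varepsilon}$.
This proves (i).
The choice $T := k+1$ proves the hardness in (ii).

It remains to prove membership in coNP when $A$ has variable bounds.
We claim that $\kappa(A)>k$ if and only if there are distinct $p,q \in D^{[n]}$ such that $p$ is isolated in $G_k(A,\min\{Ap,Aq\})$, where the minimum is taken coordinatewise.
Such a pair shows that $\kappa(A)>k$, because $q$ is another vertex of this graph.

Conversely, assume that there is no such pair.
Take any $b$ and distinct $p,q \in R(A,b)$.
Then $p$ has a neighbor $p'$ in $G_k(A,\min\{Ap,Aq\})$, which is a subgraph of $G_k(A,b)$.
The variable bounds force $p'$ to lie coordinatewise between $p$ and $q$.
Hence $\|q-p'\|_1<\|q-p\|_1$, and induction shows that $p$ and $q$ are connected in $G_k(A,b)$.

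For fixed $k$ and $d$, we can check in polynomial time whether $p$ is isolated.
This proves Theorem~\ref{thm:hard}.

\section{Proof of Theorem~\ref{thm:two}}

First, we prove (i).
Let the forbidden pattern have rows $I=\{i_1,\dots,i_\lambda\}$ and columns $J=\{j_1,\dots,j_\lambda\}$.
After negating columns, we may assume that $a_{i_\ell j_\ell}=1$ and $a_{i_{\ell+1}j_\ell}=-1$ for all $\ell$.
Let $A^I$ be the submatrix formed by the rows in $I$.
Let $a^j$ be its $j$th column, and let $\sigma_j$ be the sum of the entries of $a^j$.
Then $\sum_{j \in J}a^j=0$, and $\sigma_j=0$ for all $j \in J$.

Define $p_j := d$ if $\sigma_j>0$, and $p_j := 0$ otherwise.
Define $q := p+\sum_{j \in J}\chi_j$.
Let $b$ agree with $Ap$ on $I$, and switch off the other rows.
Then $p,q \in R(A,b)$.
The vector $p$ maximizes the sum of the entries of $A^Ix$ over $x \in D^{[n]}$.
Hence every $x \in R(A,b)$ satisfies $A^Ix=A^Ip$.

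Let $P$ be the set of columns $j$ such that $a^j$ is a scalar multiple of $a^{j_1}$, and define $\psi(x) := \sum_{j \in P}x_ja^j$.
Assume that $x,x'$ are adjacent in $G_2(A,b)$ and $\psi(x) \neq \psi(x')$.
Then they differ in a coordinate in $P$.
Since $A^Ix=A^Ix'$, they also differ in exactly one coordinate $j \notin P$, and
\[
(x'_j-x_j)a^j=\psi(x)-\psi(x').
\]
This implies $j \in P$, a contradiction.
Thus, $\psi$ is constant on each component of $G_2(A,b)$.
Since $\lambda \ge 3$, the columns $a^j$ with $j \in J$ have distinct supports.
Hence $P \cap J=\{j_1\}$ and $\psi(q)-\psi(p)=a^{j_1} \neq 0$.
This proves (i).

Next, we prove (ii) with the matrix
\begin{equation}\label{eq:example}
A :=
\begin{pmatrix}
1 & -1 & 1 & 0 \\
1 & -1 & -1 & 1 \\
-1 & -1 & 1 & -1 \\
-1 & 1 & 0 & 0 \\
0 & 1 & -1 & 0
\end{pmatrix}.
\end{equation}
For its first three columns and the right-hand side $(0,-1,-1,0,0)$, the constraints are
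\[
\max\{x_1,x_3\} \le x_2 \le x_1+x_3, \qquad x_2+|x_1-x_3| \le 1.
\]
The only feasible solutions are $(0,0,0)$ and $(1,1,1)$, so this submatrix has step size $3$.
The following lemma therefore finishes the proof of Theorem~\ref{thm:two}.

\begin{lemma}
The matrix $A$ in \eqref{eq:example} satisfies $\kappa(A) \le 2$.
\end{lemma}
\begin{proof}
Take any $b$ and any $p,q \in R(A,b)$, and let $z := q-p$.
We prove by induction on $\|z\|_1$ that $p$ and $q$ are connected in $G_2(A,b)$.
We may assume that $z$ has at least three non-zero entries.
By exchanging $p$ and $q$, we may also assume that either $z_4<0$, or $z_4=0$ and $z_2>0$.

\textbf{Case 1.}
Assume that $z=(1,1,1,0)$.
Since $Az=(1,-1,-1,0,0)$, we have $b \le Ap+(0,-1,-1,0,0)$.
If $p_4<d$, then we use the first of the following paths, and otherwise we use the second:
\begin{align*}
& p \to p+(0,0,0,1) \to p+(0,1,1,1) \to q, \\
& p \to p+(0,0,0,-1) \to p+(1,1,0,-1) \to q.
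\end{align*}
At their inner vertices $x$, the vector $A(x-p)$ equals, in this order,
\[
(0,1,-1,0,0), \quad (0,-1,-1,1,0), \quad (0,-1,1,0,0), \quad (0,-1,-1,0,1).
\]
Hence the chosen path lies in $G_2(A,b)$.

\textbf{Case 2.}
Assume that $z \neq (1,1,1,0)$, and let $\rho := Az$.
We find a conformal decomposition $z=g+(z-g)$ with an acyclic dependency digraph.
There is no arc from $g$ to $z-g$ if $\rho_i \ge (Ag)_i$ for all rows with $(Ag)_i>0$.
There is no arc in the other direction if $\rho_i \le (Ag)_i$ for all rows with $(Ag)_i<0$.
In each line of the following table, the last entry gives one of these two conditions.
\[
\begin{array}{l|c|c|l}
\text{assumption} & g & Ag & \text{inequalities} \\ \hline
z_4=0,\ z_1<0,\ z_3<0 & (0,1,0,0) & (-1,-1,-1,1,1) & \rho_4,\rho_5 \ge 1 \\
z_4=0,\ z_1>0,\ z_3<0 & (1,1,0,0) & (0,0,-2,0,1) & \rho_5 \ge 1 \\
z_4=0,\ z_1<0,\ z_3>0 & (0,1,1,0) & (0,-2,0,1,0) & \rho_4 \ge 1 \\
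z_4=0,\ z_1>0,\ z_3>0 & (1,1,1,0) & (1,-1,-1,0,0) & \rho_1 \ge 1 \text{ or } \rho_2,\rho_3 \le -1 \\
z_4<0,\ z_1>\max\{0,z_2\} & (1,0,0,-1) & (1,0,0,-1,0) & \rho_4 \le -1 \\
z_4<0,\ z_3<\min\{0,z_2\} & (0,0,-1,-1) & (-1,0,0,0,1) & \rho_5 \ge 1 \\
z_4<0,\ z_1-z_3 \le |z_2| & (0,0,0,-1) & (0,-1,1,0,0) & \rho_2 \le -1 \text{ or } \rho_3 \ge 1
\end{array}
\]
The inequalities for $\rho_4=z_2-z_1$ and $\rho_5=z_2-z_3$ are immediate.
The fourth line follows from $\rho_2=\rho_1-2z_3$ and $\rho_3=\rho_1-2z_1$.
In the last line, $\rho_2 \le z_4$ if $z_2 \ge 0$, and $\rho_3 \ge -z_4$ if $z_2<0$.

The table covers all cases.
Indeed, if $z_4=0$, then $z_1,z_3 \neq 0$.
If $z_4<0$ and neither the fifth nor the sixth line applies, then $z_1-z_3 \le \max\{0,z_2\}-\min\{0,z_2\}=|z_2|$.

In each line, $g$ lies coordinatewise between $0$ and $z$, and $g \notin \{0,z\}$.
By Lemma~\ref{lem:order}, $p+g$ or $q-g$ is feasible.
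Its $\ell_1$-distances to $p$ and to $q$ are both less than $\|z\|_1$.
By the induction hypothesis, it is connected to both of them.
\end{proof}

\section{Conclusion}

Characterizations of universal connectedness by forbidden submatrices stop at one-variable steps.
For two-variable steps, some submatrices are still forbidden, but they do not give a characterization, and recognition is coNP-hard.
For three-variable steps, no rational submatrix is forbidden.

Three questions remain.
We do not know whether deciding $\kappa(A) \le k$ belongs to coNP for matrices without variable bounds.
We do not know whether Theorem~\ref{thm:two}(i) holds for forbidden patterns with arbitrary non-zero entries.
Finally, our proof of Theorem~\ref{thm:extend} gives no polynomial bound on the number of appended columns, and it would be interesting to know how many are needed.

\begin{thebibliography}{99}

\bibitem{DS98}
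P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
\emph{The Annals of Statistics}, 26(1):363--397, 1998.

\bibitem{FMS98}
K.~G. Fischer, W.~Morris, and J.~Shapiro.
Mixed dominating matrices.
\emph{Linear Algebra and its Applications}, 270:191--214, 1998.

\bibitem{FS96}
K.~G. Fischer and J.~Shapiro.
Mixed matrices and binomial ideals.
\emph{Journal of Pure and Applied Algebra}, 113:39--54, 1996.

\bibitem{GMO76}
H.~N. Gabow, S.~N. Maheshwari, and L.~J. Osterweil.
On two problems in the generation of program test paths.
\emph{IEEE Transactions on Software Engineering}, SE-2(3):227--231, 1976.

\bibitem{GKMP09}
P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou.
The connectivity of Boolean satisfiability: Computational and structural dichotomies.
\emph{SIAM Journal on Computing}, 38(6):2330--2355, 2009.

\bibitem{G75}
J.~E. Graver.
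On the foundations of linear and integer linear programming I.
\emph{Mathematical Programming}, 9:207--226, 1975.

\bibitem{HT09}
H.~Hara and A.~Takemura.
Connecting tables with zero-one entries by a subset of a Markov basis.
arXiv:0908.4461, 2009.

\bibitem{IDHPSUU11}
T.~Ito, E.~D. Demaine, N.~J.~A. Harvey, C.~H. Papadimitriou, M.~Sideri, R.~Uehara, and Y.~Uno.
On the complexity of reconfiguration problems.
\emph{Theoretical Computer Science}, 412(12--14):1054--1065, 2011.

\bibitem{KS21}
K.~Kimura and A.~Suzuki.
Trichotomy for the reconfiguration problem of integer linear systems.
\emph{Theoretical Computer Science}, 856:88--109, 2021.

\bibitem{SK23}
T.~Shigenobu and N.~Kamiyama.
On connectedness of solutions to integer linear systems.
In \emph{Proceedings of COCOA 2023}, LNCS 14461, pages 421--433, 2023.
Full version: arXiv:2411.19516.

\bibitem{SK25}
T.~Shigenobu and N.~Kamiyama.
A necessary condition for connectedness of solutions to integer linear systems.
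arXiv:2505.12930, 2025.

\end{thebibliography}

\end{document}
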